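# HOW MANY UNSTABLE DIRECTIONS CAN THE SPECTRAL BULK OF A GATED GAUSSIAN LAYER HIDE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wide networks with the same limiting kernel spectrum can have different stable step sizes, because the set of active neurons can push an eigenvalue out of the bulk. We determine how many eigenvalues this effect can move. The model has one input, a trained linear layer of width $n$, and a frozen Gaussian layer whose activation has derivative zero or one. We fix the fraction of active neurons and count the eigenvalues more than $\varepsilon$ above the bulk edge, taking $n\to\infty$ before $\varepsilon\to0$. Over all sets of active neurons, the largest count is $(c_*+o(1))\varepsilon^{-3/2}$, with an explicit constant proportional to the entropy of the choice. When the Gaussian layer has output-to-input ratio below two, ReLU attains this count at suitable first-layer weights. If the active set is computed from $o(n)$ forward and backward products, as in $o(n)$ steps of first-order training, the count is $O(\varepsilon^{-1}\log(1/\varepsilon))$. A procedure with a width-independent number of products attains this order.

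## 1 INTRODUCTION

The limiting eigenvalue distribution of the neural tangent kernel (NTK) suggests a learning rate: if its support ends at $B$, steps below $2/B$ should be stable. Anonymous (2027) show that this rule can fail. In their basic model, the NTK depends on a Gaussian matrix and a *gate*, the set of neurons with nonzero derivative. Two gates of equal size give the same limiting distribution, but one of them can lift an eigenvalue above $B$.

In that example the failure involves a single direction, and ReLU does not produce it. Their general theory bounds the number of exceptional directions by the number of forward and backward products behind the gate. This bound weakens with every training step, and it says nothing about gates that depend on the whole matrix. This leads to our question:

> *How many unstable directions can a gate create at a step size just below the bulk prediction? How many can it create if it is computed by forward and backward passes?*

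We answer both parts for a single gated Gaussian layer. Table 1 gives the results at step size $2/(B+\varepsilon)$. Both answers are independent of the width, both diverge as $\varepsilon\to0$, and their exponents differ. For small $\varepsilon$, the gates with the most unstable directions therefore cannot be found with $o(n)$ products, however much other computation is allowed.

**Table 1:** Largest number of NTK eigenvalues above $B+\varepsilon$ at a fixed active fraction, as $n\to\infty$ and then $\varepsilon\to0$. All three classes have the same limiting spectrum.

| Gate | Largest count | Source |
|---|---|---|
| One forward pass with a fixed activation | at most $1$ | Anonymous (2027) |
| Computed from $o(n)$ adaptive products | $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ | Theorem 3.3 |
| Arbitrary | $(c_*+o(1))\,\varepsilon^{-3/2}$ | Corollary 3.2 |

Both exponents come from the fragility of an outlier near the edge: exchanging about $\sqrt\varepsilon\,n$ neurons is enough to erase it. For arbitrary gates, this makes most pairs of gates behave like independent trials, so almost all of their entropy can be spent on outliers. For computed gates, it forces most of the gate to be settled before the outlying eigenvectors are found. Only the few undecided neurons can then be used to raise the eigenvalues.

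## 2 RELATED WORK

The closest work is Anonymous (2027). Their Theorem 3.1 locates the outlier created by one forward pass, a transition also known from spectral initialization (Lu & Li, 2020). Their Proposition D.1 and Corollary D.3 give the rank bound for adaptive queries. In their one-layer model, we replace it by a bound that does not grow with the number of queries, and we show that its order is optimal.

Maximizing the top singular value over submatrices is the upper restricted isometry problem. Blanchard et al. (2011) bound it by comparing entropy with a large-deviation rate. Theorem 3.1(a) is the same argument for several eigenvalues, using Guionnet & Husson (2022). For one eigenvalue the union bound can be improved (Bah & Tanner, 2010). Our contribution is the converse near the edge. Shmalo (2026) shows that the union bound gives the correct exponential scale in a different problem, the least singular value over square row submatrices. Our proof uses conditioned second moments for spiked matrices (Perry et al., 2018), followed by concentration as in Frieze (1990).

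Gaps between existing and reachable submatrices are studied by Gamarnik & Li (2018) for the average entry. Montanari & Zhou (2024) and Huang et al. (2026) ask which projections of a Gaussian point cloud message-passing or Lipschitz algorithms can find. The view of an algorithm's output as a martingale in query time comes from this line of work. Simchowitz et al. (2018) prove matrix–vector lower bounds for finding planted eigenvectors. We use Gaussian conditioning (Bolthausen, 2014) and an adapted form of the uniform Gaussianity of projections in dimension $o(n)$ (Bickel et al., 2018). We know of no earlier determination of either exponent in Table 1.

## 3 THEORETICAL ANALYSIS

We order eigenvalues and singular values decreasingly. "With high probability" refers to $n\to\infty$ with all other parameters fixed. The positive constants $c,C,\varepsilon_0$ depend only on the parameters $\alpha,p$ below, and $c,C$ may change between lines.

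### 3.1 Gates and unstable directions

Fix $\alpha>0$, let $m=\lfloor\alpha n\rfloor$, and let $W\in\mathbb R^{m\times n}$ have i.i.d. $\mathcal N(0,1/n)$ entries. Following Anonymous (2027, Section 3.1), consider
$$f_U(x)=\phi(WUx),\qquad \|x\|=1,$$
where $\phi$ is piecewise linear with slopes $0$ and $1$. The matrix $U$ is trained under the loss $\frac12\|f_U(x)-f^\star\|^2$, and $W$ is frozen. With $h=Ux$, the gate is $S=\{i:\phi'((Wh)_i)=1\}$. The differential in $U$ is $\Delta U\mapsto D_SW\Delta Ux$, where $D_S=\operatorname{diag}(\mathbf 1_S)$. Hence the NTK is
$$K_S=D_SWW^\top D_S .$$

Away from the breakpoints of $\phi$, the loss Hessian has the same nonzero eigenvalues as $K_S$. Define the bulk edge and the outlier count by
$$B_S=\big(1+\sqrt{|S|/n}\big)^2,\qquad N_S(\varepsilon)=\#\{j:\lambda_j(K_S)>B_S+\varepsilon\}.$$
At step size $2/(B_S+\varepsilon)$, linearized gradient descent has exactly $N_S(\varepsilon)$ expanding directions. The bulk predicts none.

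Fix $p\in(0,1)$ and let $\mathcal S$ be the family of all subsets of $[m]$ of size $s=\lfloor pm\rfloor$. Put
$$y=\alpha p,\qquad B=(1+\sqrt y)^2,\qquad B_-=(1-\sqrt y)^2 .$$
We call $S$ a *ReLU gate* if some $h$ has $(Wh)_i>0$ for $i\in S$ and $(Wh)_i<0$ for $i\notin S$. Such a gate occurs at a zero-loss point of the ReLU network: take $Ux=h$ and $f^\star=f_U(x)$.

### 3.2 Gate entropy determines the number of outliers

For a fixed gate, an eigenvalue at $x>B$ has probability about $e^{-nF(x)}$, and there are about $e^{nH}$ gates. Here
$$F(x)=\int_B^x\frac{\sqrt{(t-B)(t-B_-)}}{2t}\,\mathrm dt,\qquad H=\alpha\Big[p\log\frac1p+(1-p)\log\frac1{1-p}\Big].$$
Set $F=0$ on $[0,B]$. The entropy $H$ is a budget for the total cost of the outliers. The next theorem shows that, near the edge, almost the whole budget can be spent in any prescribed way.

**Theorem 3.1.**

*(a) Uniformly over $S\in\mathcal S$, the empirical spectral law of $K_S$ converges in probability to $(1-p)\delta_0+p\mu_{\mathrm{MP},y}$, where $\mu_{\mathrm{MP},y}$ is the Marchenko–Pastur law. For fixed $k$ and $\zeta>0$, with high probability every $S\in\mathcal S$ satisfies*
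$$\sum_{j\le k}F(\lambda_j(K_S))\le H+\zeta .$$

*(b) Let $0<\varepsilon<\varepsilon_0$. Fix any $k$ and any $B<x_k\le\dots\le x_1\le B+2\varepsilon$ with*
$$\sum_{j\le k}F(x_j)<H-C\sqrt\varepsilon\log(1/\varepsilon).\tag{1}$$
*There is a gate $S=S(W)\in\mathcal S$ such that, in probability, $\lambda_j(K_S)\to x_j$ for $j\le k$ and $\lambda_{k+1}(K_S)\to B$.*

*(c) If $\alpha<2$, this gate is a ReLU gate with high probability.*

Appendix B contains the proof. Taking all $x_j$ equal and slightly above $B+\varepsilon$ gives the count, since $F(B+\varepsilon)=\frac{2y^{1/4}}{3B}\varepsilon^{3/2}(1+O(\varepsilon))$.

**Corollary 3.2.** *For $0<\varepsilon<\varepsilon_0$, with high probability,*
$$\frac{H-C\sqrt\varepsilon\log(1/\varepsilon)}{F(B+\varepsilon)}-1\;\le\;\max_{S\in\mathcal S}N_S(\varepsilon)\;\le\;\frac{H}{F(B+\varepsilon)} .$$
*As $\varepsilon\to0$, both sides equal $(c_*+o(1))\varepsilon^{-3/2}$, where*
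$$c_*=\frac{3HB}{2y^{1/4}} .$$
*If $\alpha<2$, the same bounds hold for the maximum over ReLU gates in $\mathcal S$.*

Consider a square ReLU layer with $p=1/2$. When $h$ is independent of $W$, its NTK has no upper outlier. At other first-layer weights, the same layer has the same limiting spectrum and about $3.60\,\varepsilon^{-3/2}$ unstable directions. Thus no fixed number of directions can repair the bulk prediction for all gates and all accuracies. At a fixed accuracy, however, a width-independent number suffices for every gate.

### 3.3 Forward and backward passes reach fewer outliers

A *query algorithm* accesses $W$ only through products $Wv$ and $W^\top u$. It may use independent randomness, and its queries and output may be arbitrary measurable functions of what it has seen. This is the model of Anonymous (2027, Proposition D.1), except that the number of products may grow with $n$.

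One strategy reserves $\gamma n$ places in the gate and fills the rest in advance. It finds $k$ directions near the top of the resulting spectrum, then gives the reserved places to the neurons with the most energy in those directions. This selection gains about $\gamma\sqrt{\log(1/\gamma)/k}$ per direction. Choosing the directions before the gate is complete loses about $\gamma^2$. Balancing the two at height $\varepsilon$ suggests $k\asymp\varepsilon^{-1}\log(1/\varepsilon)$. We prove that this strategy works and that no algorithm with $o(n)$ products improves its order.

**Theorem 3.3.** *Let $0<\varepsilon<\varepsilon_0$.*

*(a) Suppose a query algorithm makes $o(n)$ products and outputs a gate $S$. With high probability, either $|S|<s$ or*
$$N_S(\varepsilon)\le C\varepsilon^{-1}\log(1/\varepsilon).$$

*(b) There is a query algorithm whose number of products does not depend on $n$ and whose output $S\in\mathcal S$ satisfies, with high probability,*
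$$N_S(\varepsilon)\ge c\,\varepsilon^{-1}\log(1/\varepsilon).$$

Appendices C and D prove the two parts.

The loss gradient in our model is $W^\top D_S(f_U(x)-f^\star)x^\top$, which takes two products. Part (a) therefore applies after $o(n)$ steps of any first-order method, including methods with momentum or adaptive steps. The initial weights and the target must be independent of $W$, or computed from $o(n)$ products. By Corollary 3.2, for $\alpha<2$ and small $\varepsilon$, the ReLU network has activation patterns that such training does not reach.

## 4 CONCLUSION

For one gated Gaussian layer, the single outlier of Anonymous (2027) extends to order $\varepsilon^{-1}\log(1/\varepsilon)$ outliers for gates computed from $o(n)$ products, and to $(c_*+o(1))\varepsilon^{-3/2}$ outliers for arbitrary gates. Neither order can be increased. These results are sharp near the edge. They do not identify the largest possible top eigenvalue or the best constant in Theorem 3.3. Attainment by ReLU for $\alpha\ge2$ remains open, as does the case in which $W$ is also trained.

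## ORGANIZATION OF THE APPENDIX

Appendix A states the known results that we use. Appendix B proves Theorem 3.1. Appendices C and D prove the upper bound and the construction in Theorem 3.3. Auxiliary notation is local to each appendix.

## A SPECTRAL PRELIMINARIES

Write $W_S$ for the rows of $W$ indexed by $S$. In (A1)–(A3), $S\in\mathcal S$ is deterministic.

**(A1) Bulk.** The empirical law of the $\min(s,n)$ singular values of $W_S$ converges to a law with support $[\sqrt{B_-},\sqrt B]$. The extreme singular values converge to these endpoints. The average of a $1$-Lipschitz function over the singular values is $O(1/n)$-Lipschitz in the entries of $\sqrt nW$. By Gaussian concentration, any fixed deviation of the empirical law has probability $e^{-\Omega(n^2)}$.

**(A2) Large deviations** (Guionnet & Husson, 2022, Theorem 4; see also Gamboa et al., 2016). For fixed $k$, the top $k$ eigenvalues of $K_S$ satisfy a large deviation principle at speed $n$. The good rate function is $\sum_jF(x_j)$ on $\{x_1\ge\dots\ge x_k\ge B\}$ and is infinite elsewhere.

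The normalization can be read from the real Wishart density. For $y\le1$ it gives
$$F'(x)=\frac12-\frac{1-y}{2x}-y\int\frac{\mathrm d\mu_{\mathrm{MP},y}(t)}{x-t}=\frac{\sqrt{(x-B)(x-B_-)}}{2x},$$
and transposition gives the case $y>1$. The prefactor printed in the arXiv version of Guionnet & Husson is half of this one. The value above is the one consistent with the Gaussian tail $F(x)\sim x/2$.

**(A3) Additive spikes** (Benaych-Georges & Nadakuditi, 2012, Theorem 2.8 and Section 3.1). Let $X$ be independent of $W_S$ and have fixed rank $k$. Suppose its singular values tend to $\sqrt{y\tau_j}$, with $\tau_j>y^{-1/2}$. Then
$$\sigma_j(W_S+X)^2\to\frac{(1+\tau_j)(1+y\tau_j)}{\tau_j}\quad(j\le k),\qquad \sigma_{k+1}(W_S+X)^2\to B .$$

**(A4) Covariance spikes** (Bai & Yao, 2008, Theorem 4.1). Let $M$ be an $n\times n$ positive semidefinite matrix with an eigenvalue $\theta$ of fixed multiplicity $k$. Suppose its other eigenvalues have limiting law $\nu$ and lie within $o(1)$ of $\operatorname{supp}\nu$, and that $\theta>\max\operatorname{supp}\nu$. Let $\widetilde W$ be an independent $\lfloor\gamma n\rfloor\times n$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries. Put
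$$\Psi(\theta)=\theta\Big[\gamma+\int\frac{t\,\mathrm d\nu(t)}{\theta-t}\Big],\qquad\text{so that}\qquad\Psi'(\theta)=\gamma-\int\frac{t^2\,\mathrm d\nu(t)}{(\theta-t)^2}.$$
If $\Psi'(\theta)>0$, the top $k$ eigenvalues of $\widetilde WM\widetilde W^\top$ converge to $\Psi(\theta)$.

**(A5) Half-spaces** (Wendel, 1962). The probability that $m$ independent standard Gaussian vectors in $\mathbb R^n$ lie in an open half-space through the origin is $2^{-(m-1)}\sum_{j<n}\binom{m-1}{j}$.

## B PROOF OF THEOREM 3.1

Stirling's formula gives $|\mathcal S|=e^{nH+o(n)}$. Part (a) follows by a union bound from (A1), and from (A2) applied to the closed set $\{\sum_jF(x_j)\ge H+\zeta\}$.

For part (b), we plant the desired outliers on a random gate. We then show that they also occur without planting.

### B.1 The planted law

Choose $\tau_j>y^{-1/2}$ with $x_j=(1+\tau_j)(1+y\tau_j)/\tau_j$, and let $\Delta=\operatorname{diag}(\sqrt{\tau_j})$. Since $x_1-B=(\tau_1\sqrt y-1)^2/\tau_1\le2\varepsilon$,
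$$\tau_1\le C,\qquad y-\tau_1^{-2}\le C\sqrt\varepsilon .\tag{2}$$

For $S\in\mathcal S$, let $U\in\mathbb R^{m\times k}$ have independent standard Gaussian entries on the rows in $S$ and zeros elsewhere. Let $V\in\mathbb R^{n\times k}$ be an independent standard Gaussian matrix. Condition them on
$$\|U^\top U/s-I\|\le n^{-1/4},\qquad\|V^\top V/n-I\|\le n^{-1/4},\tag{3}$$
an event whose probability tends to one. Set $X=U\Delta V^\top/n$.

Let $Q$ be the law of $W$, and let $P_S$ be the law of $W+X$ with $X$ independent of $W$. Then
$$L_S(W):=\frac{\mathrm dP_S}{\mathrm dQ}(W)=\mathbb E_X\exp\Big(n\langle W,X\rangle-\frac n2\|X\|_F^2\Big).$$
The law of $X$ is invariant under orthogonal maps of $\mathbb R^S$ and of $\mathbb R^n$. Thus $L_S$ depends only on the singular values of $W_S$.

Let $r=\min(s,n)$. Put $\sigma_j^*=\sqrt{x_j}$ for $j\le k$. For $j>k$, let $\sigma_j^*$ be the upper $j/r$-quantile of the limiting law in (A1). For $0<\zeta<1/2$, define
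$$A_S=\big\{|\sigma_j(W_S)-\sigma_j^*|\le\zeta\ \text{ for all } j\le(1-\zeta)r\big\}.$$

### B.2 The size of the likelihood ratio

**Lemma B.1.** *We have $P_S(A_S)\to1$. On $A_S$,*
$$L_S\le\exp\Big(n\sum_jF(x_j)+Ck\zeta n+o(n)\Big).$$

*Proof.* The limiting law has connected support. Hence $A_S$ holds for large $n$ if two conditions are met: the empirical law is close enough to its limit, and the top $k+1$ eigenvalues are close enough to $(x_1,\dots,x_k,B)$. Under $P_S$, both hold with high probability by (A1), interlacing and (A3). Under $Q$, the lower bound in (A2) and the $e^{-\Omega(n^2)}$ estimate in (A1) give
$$Q(A_S)\ge\exp\Big(-n\sum_jF(x_j)-o(n)\Big).\tag{4}$$

Take $W,W'\in A_S$, and let $\sigma,\sigma'$ be the singular values of $W_S,W_S'$. For $j\le(1-\zeta)r$ we have $\sigma_j\le\sigma_j'+2\zeta$. There are at most $\zeta r+1$ other indices, and each has $\sigma_j\le C$. Therefore
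$$\sum_{i\le j}\sigma_i\le\sum_{i\le j}(\sigma_i'+C\zeta)\qquad\text{for every } j\le r .$$
This weak majorization places $\sigma$ in the convex hull of the signed permutations of $\sigma'+C\zeta\mathbf 1$. On rectangular diagonal matrices, $L_S$ is convex and invariant under signed permutations. Its value at $\sigma$ is thus at most its value at $\sigma'+C\zeta\mathbf 1$.

Raising every singular value by $C\zeta$ changes $n\langle W',X\rangle$ by at most $Cn\zeta\|X\|_*$. By (3), the nuclear norm $\|X\|_*$ is at most $Ck$. Hence $L_S(W)\le e^{Ck\zeta n}L_S(W')$. Integrating over $W'\in A_S$ under $Q$ gives $L_S(W)\,Q(A_S)\le e^{Ck\zeta n}$. Now apply (4). □

### B.3 Gates that differ in a small fraction of neurons

**Lemma B.2.** *There is $C_1=C_1(\alpha,p)$ such that, for $\delta=C_1\sqrt\varepsilon$, the expectation $\mathbb E_Q[L_SL_{S'}]$ is bounded uniformly over large $n$ and over pairs with $|S\setminus S'|\ge\delta n$.*

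The bound may depend on $k$ and $\varepsilon$. It is essential that $C_1$ does not.

*Proof.* Let $X$ and $X'$ be independent spikes on $S$ and $S'$. Gaussian integration gives
$$\mathbb E_Q[L_SL_{S'}]=\mathbb E\,e^{n\langle X,X'\rangle}=\mathbb E\,e^{\langle U\Lambda,U'\rangle},\qquad\Lambda=\Delta V^\top V'\Delta/n .$$
At the cost of a factor $1+o(1)$, replace the conditioning by the indicators of (3). We drop each indicator after using it. On these events, $\|\Lambda\|\le\tau_1+o(1)$.

Integrating over $U'$ gives $\exp(\frac12\|U_{S\cap S'}\Lambda\|_F^2)$. By (3),
$$\|U_{S\cap S'}\Lambda\|_F^2\le(1+o(1))\,s\|\Lambda\|_F^2-\|U_{S\setminus S'}\Lambda\|_F^2 .$$
Next integrate over $U$. Since $\log(1+t)\ge t/(1+t)$,
$$\mathbb E\,e^{-\frac12\|U_{S\setminus S'}\Lambda\|_F^2}=\det(I+\Lambda\Lambda^\top)^{-|S\setminus S'|/2}\le\exp\Big(-\frac{\delta n\|\Lambda\|_F^2}{2(1+\|\Lambda\|^2)}\Big).$$
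The integral over $U,U'$ is therefore at most
$$\exp\Big(\tfrac12(\rho+o(1))\,n\|\Lambda\|_F^2\Big),\qquad\rho=y-\frac{\delta}{1+\tau_1^2}.$$
By (2), we can choose $C_1$ so that $\rho\tau_1^2<1$. We then choose $\varepsilon_0$ so that $\rho>0$.

Finally, $n\|\Lambda\|_F^2\le\tau_1^2\|V^\top V'/\sqrt n\|_F^2$. Given $V$, the $k$ columns of $V^\top V'/\sqrt n$ are independent centered Gaussians with covariance at most $(1+o(1))I$. The remaining expectation is at most $(1-\rho\tau_1^2-o(1))^{-k^2/2}$. □

### B.4 Removing the planting

Let $Z=|\mathcal S|^{-1}\sum_SL_S\mathbf 1_{A_S}$. Lemma B.1 gives $\mathbb E_QZ\to1$.

For each $S$, at most $\exp(Cn\delta\log(1/\delta))$ gates $S'$ satisfy $|S\setminus S'|<\delta n$. For these pairs, bound $L_{S'}\mathbf 1_{A_{S'}}$ by Lemma B.1 and use $\mathbb E_QL_S=1$. For all other pairs, use Lemma B.2. This gives
$$\mathbb E_QZ^2\le O(1)+\exp\Big(n\Big[\sum_jF(x_j)+Ck\zeta+C\delta\log\frac1\delta-H\Big]+o(n)\Big).$$
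Take the constant in (1) large enough. The bracket is then negative for all small $\zeta$. By Cauchy–Schwarz, $Q(Z>0)\ge(\mathbb E_QZ)^2/\mathbb E_QZ^2$ stays bounded away from zero.

Put $x_{k+1}=B$ and
$$\Phi(W)=\min_{S\in\mathcal S}\ \max_{j\le k+1}\big|\sigma_j(W_S)-\sqrt{x_j}\big| .$$
On $\{Z>0\}$ we have $\Phi\le\zeta+o(1)$. The function $\Phi$ is $n^{-1/2}$-Lipschitz in the entries of $\sqrt nW$. Gaussian concentration therefore gives $\Phi\le2\zeta$ with high probability. Since $\zeta$ can be arbitrarily small, $\Phi\to0$ in probability. Let $S(W)$ be the first minimizer in a fixed ordering of $\mathcal S$. This proves part (b).

### B.5 Realization by ReLU

Changing the signs of rows of $W$ preserves the singular values of every $W_S$, so it preserves $S(W)$. Let $w_i$ be the rows of $W$. Set $\widetilde w_i=w_i$ for $i\in S(W)$ and $\widetilde w_i=-w_i$ otherwise.

Represent $W$ as a Gaussian matrix $W^0$ whose rows are multiplied by independent uniform signs. Then $S(W)=S(W^0)$. Given $W^0$, the vectors $\widetilde w_i$ are again its rows multiplied by independent uniform signs. They are therefore i.i.d. Gaussian.

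If $\alpha<2$, the probability in (A5) tends to one. With high probability, some $h$ then has $\widetilde w_i\cdot h>0$ for every $i$. This proves part (c). □

## C PROOF OF THEOREM 3.3(a)

We first extend the algorithm so that its queries contain the outlying directions. We then show that these directions reveal most of the gate at an early time. This limits the energy that the gate can retain along them.

Realize all widths on one probability space. The exceptional events in Sections C.1 and C.2 have summable probabilities. After those sections, the argument is deterministic.

### C.1 Preparing the queries

Fix an integer $k_0$. Once the algorithm has output $S$, let $K=W^\top D_SW$ and draw an independent standard Gaussian matrix $G\in\mathbb R^{n\times k_0}$. Compute $K^qG$ with $q=\lceil\log^2n\rceil$, and query its columns. The total number of products remains $o(n)$.

Suppose $N_S(\varepsilon)\ge k_0$. Outside an event of probability $O(n^{-2})$, we have $\|G\|\le n$, and the projection of $G$ onto the top $k_0$ eigenvectors of $K$ has least singular value at least $n^{-2}$. For a unit vector $z$, the component of $K^qGz$ on those eigenvectors then has norm at least $n^{-2}(B_S+\varepsilon)^q$. Its component on eigenvalues below $B_S+3\varepsilon/4$ has norm at most $n(B_S+3\varepsilon/4)^q$, which is negligible in comparison.

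Thus, almost surely for large $n$, if $N_S(\varepsilon)\ge k_0$, the span of the right queries contains a $k_0$-dimensional space $\mathcal V$ with
$$\|D_SWv\|^2\ge B_S+\varepsilon/2\qquad\text{for all unit } v\in\mathcal V.\tag{5}$$

By Gram–Schmidt and the insertion of dummy queries, we may assume that the queries alternate as $v_1,u_1,\dots,v_T,u_T$ with $T=o(n)$. The $v_t\in\mathbb R^n$ are orthonormal, and so are the $u_t\in\mathbb R^m$. Let $P_t$ and $P_t'$ project onto $\operatorname{span}(u_1,\dots,u_t)$ and $\operatorname{span}(v_1,\dots,v_t)$.

Using independent auxiliary standard Gaussian vectors $\widetilde g_t,\widetilde g_t'$, set
$$g_t=\sqrt n(I-P_{t-1})Wv_t+P_{t-1}\widetilde g_t,\qquad g_t'=\sqrt n(I-P_t')W^\top u_t+P_t'\widetilde g_t' .$$
Given the history, the block of $W$ orthogonal to all earlier queries remains Gaussian with its original law. Hence each of $g_1,g_1',g_2,\dots$ is standard Gaussian and independent of everything before it, including its own query vector.

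### C.2 Two properties of the query history

On $\mathbb R^m$, write $\langle a,b\rangle_m=m^{-1}\sum_ia_ib_i$, with norm $\|\cdot\|_m$. For $v=\sum_tc_tv_t$, define
$$X=\sum_tc_tg_t,\qquad Y=\sqrt m\sum_tb_tu_t,\qquad b_t=\frac1{\sqrt n}\,g_t'\cdot\sum_{l>t}c_lv_l .$$

**Lemma C.1.** *Almost surely, uniformly over unit $v$ in the span of the right queries and over $0\le t\le T$,*
$$\|X\|_m=1+o(1),\qquad\|\sqrt m\,Wv-\sqrt\alpha X-Y\|_m=o(1),\tag{6}$$
$$\sum_{l>t}b_l^2\le\sum_{l>t}c_l^2+o(1).\tag{7}$$
*In particular, $\|Y\|_m\le1+o(1)$.*

*Proof.* Since $T=o(n)$, all singular values of $[g_1\cdots g_T]/\sqrt m$ and $[g_1'\cdots g_T']/\sqrt n$ tend to one. This gives the first claim.

Each of the triangular arrays $(u_l\cdot g_t)_{l<t}$ and $(g_l'\cdot v_j)_{j\le l}$ has independent standard Gaussian entries. Their operator norms have expectation at most $2\sqrt T$, and are $o(\sqrt n)$ by concentration. The definitions give
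$$\sqrt n\,Wv_t=g_t-\sum_{l<t}(u_l\cdot g_t)u_l+\sum_{l<t}(g_l'\cdot v_t)u_l .$$
Multiply by $c_t$ and sum over $t$. The middle term has Euclidean norm $o(\sqrt n)$, which proves (6).

For $l>t$,
$$\sqrt n\,b_l=g_l'\cdot\sum_{j>t}c_jv_j-\sum_{t<j\le l}(g_l'\cdot v_j)c_j .$$
As a vector indexed by $l>t$, the first term has norm at most $(1+o(1))\sqrt n\,(\sum_{j>t}c_j^2)^{1/2}$. The second has norm $o(\sqrt n)$. This proves (7). □

For neuron $i$, define its past and its future at time $t$ by
$$\pi_t(i)=\big(g_l(i),\sqrt m\,u_l(i)\big)_{l\le t},\qquad\varphi_t(i)=\big(g_l(i)\big)_{l>t}.$$

**Lemma C.2.** *Fix a bounded Lipschitz function $\psi$ on a fixed finite-dimensional space. Almost surely, uniformly over $t$ and over matrices $A,A'$ of compatible sizes and bounded norm,*
$$\frac1m\sum_i\Big[\psi\big(A\pi_t(i),A'\varphi_t(i)\big)-\mathbb E_Z\,\psi\big(A\pi_t(i),A'Z\big)\Big]\to0,\qquad Z\sim\mathcal N(0,I_{T-t}).$$

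*Proof.* Fix $t,A,A'$ and condition on the history through $u_t$. The vectors $\varphi_t(i)$ are then i.i.d. standard Gaussian. By Hoeffding's inequality, a deviation of fixed size $\zeta$ has probability $e^{-\Omega(n)}$.

The matrices have a fixed number of rows, so a $\zeta$-net for $(t,A,A')$ has $e^{O(T)}=e^{o(n)}$ points. The matrix with columns $g_l$ and $\sqrt m\,u_l$ has norm $O(\sqrt m)$. Moving to the nearest net point therefore changes the average by $O(\zeta)$. A union bound and Borel–Cantelli complete the proof. □

We apply Lemma C.2 simultaneously to a countable convergence-determining family of functions in each dimension, and to all integer norm bounds. Because it is uniform, $t$, $A$ and $A'$ may depend on all of the randomness.

### C.3 Excess retained energy

Fix a realization for which the preceding conclusions hold. Suppose that $|S|\ge s$ and $N_S(\varepsilon)\ge k_0$ for infinitely many $n$. Pass to a subsequence along which $|S|/m$ converges. The limit lies in $[p,1]$, and all constants below are uniform on that interval. We therefore rename the limit $p$, so that $B_S\to B=(1+\sqrt{\alpha p})^2$.

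Let $d=\mathbf 1_S$, and write $dX$ for the entrywise product. Define a quadratic form on $\mathcal V$ by
$$e(v)=\|dX\|_m^2-p\|v\|^2 .$$
For unit $v\in\mathcal V$, (5) and (6) give
$$\sqrt{B+\varepsilon/2}\le\sqrt{\alpha(p+e(v))}+1+o(1).$$
Hence $e(v)\ge c\varepsilon$ for large $n$. Also $e(v)<1$, since $\|X\|_m\to1$.

Group the eigenvalues of $e$ into dyadic bands $[\beta,2\beta)$ with $c\varepsilon/2\le\beta\le1/2$. Pass to a subsequence on which the number of eigenvalues in each band is constant.

**Proposition C.3.** *The number $k$ of eigenvalues in the band $[\beta,2\beta)$ satisfies $k\le C\beta^{-1}\log(1/\beta)$.*

Summing over the bands gives $k_0\le C\varepsilon^{-1}\log(1/\varepsilon)$. Choosing $k_0$ above this bound yields a contradiction, which proves Theorem 3.3(a). It remains to prove the proposition.

### C.4 Proof of Proposition C.3

We may assume $k\ge\max(4,1/\beta)$. Let $E\subset\mathcal V$ be the span of the eigenvectors in the band. Since $\beta$ is fixed, terms of order $o(1)$ can be absorbed into $C\beta$.

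**Step 1: each direction is anticipated by earlier left queries.** Let $v\in E$ be a unit vector. Multiplication by $d$ is a contraction and $d^2=d$. Thus (5) and (6) give
$$B\le\|\sqrt\alpha\,dX+Y\|_m^2+o(1)\le\alpha(p+e(v))+1+2\sqrt\alpha\,\langle dX,Y\rangle_m+o(1).$$
It follows that $\langle dX,Y\rangle_m\ge\sqrt p-C\beta$. Since $\|dX\|_m^2\le p+2\beta$ and $\|Y\|_m\le1+o(1)$, we obtain
$$\|dX-\sqrt p\,Y\|_m^2\le C\beta,\qquad\|Y\|_m^2\ge1-C\beta .$$

Fix $t\ge1$ and put $\mu=\sum_{l\le t}c_l^2$. By (7),
$$\|P_tY\|_m^2=\|Y\|_m^2-\sum_{l>t}b_l^2\ge\mu-C\beta .$$
Consequently $\|P_t(dX)\|_m\ge\sqrt{p\mu}-C\sqrt\beta$. There is therefore a vector $a\in\operatorname{span}(u_1,\dots,u_t)$ with
$$\|a\|_m^2=p,\qquad\langle dX,a\rangle_m\ge p\sqrt\mu-C\sqrt\beta .\tag{8}$$

**Step 2: a sequence of times.** Identify $E$ with $\mathbb R^k$ through an orthonormal basis. Let $\mathbf c_t\in\mathbb R^k$ list the $v_t$-coordinates of the basis vectors. The matrices $\Sigma_t=\sum_{l\le t}\mathbf c_l\mathbf c_l^\top$ increase from $0$ to $I_k$ in steps of rank at most one.

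Let $R=\lfloor\log_2k\rfloor-1$ and $t_0=T$. For $1\le r\le R$, put
$$k_r=\lfloor2^{-r-1}k\rfloor\ge2^{-r-2}k,\qquad t_r=\min\{t:\lambda_{k_r}(\Sigma_t)\ge4^{-r}\}.$$
Then $1\le t_R\le\dots\le t_1\le t_0$.

Let $\theta_{r,1},\dots,\theta_{r,k_r}$ be the top orthonormal eigenvectors of $\Sigma_{t_r}$, with eigenvalues $\mu_{r,j}\ge4^{-r}$. Let $a_{r,j}$ be the vector given by (8) for the direction $\theta_{r,j}$ at time $t_r$. In this application $\mu=\mu_{r,j}$.

Let $\Pi$ project onto the orthogonal complement in $\mathbb R^k$ of all the $\theta_{r,j}$. Interlacing gives $\lambda_{k_r+1}(\Sigma_{t_r})\le\lambda_{k_r}(\Sigma_{t_r-1})<4^{-r}$. Since $\sum_rk_r\le k/2$,
$$\operatorname{rank}\Pi\ge k/2,\qquad\Pi\Sigma_{t_r}\Pi\preceq4^{-r}I\quad(0\le r\le R).\tag{9}$$

**Step 3: the law of a typical neuron.** Put $X^{(r)}(i)=\sum_{l\le t_r}\mathbf c_l\,g_l(i)\in\mathbb R^k$ and $a_r(i)=(a_{r,j}(i))_{j\le k_r}$. Choose $i$ uniformly from $[m]$ and consider
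$$\big(d(i),\ X^{(0)}(i),\dots,X^{(R)}(i),\ a_1(i),\dots,a_R(i)\big).$$
This vector has fixed dimension and bounded second moments. Pass to a subsequence on which its law converges, together with $\Sigma_{t_r}$, $\theta_{r,j}$, $\mu_{r,j}$ and $\Pi$. Keep the same symbols for the limits. From now on, $\mathbb E$ and $\mathbb P$ refer to the limiting law.

Lemma C.2 at time $0$ shows that the $X^{(r)}$ are jointly centered Gaussian. The covariance of $X^{(r)}$ is $\Sigma_{t_r}$, and that of $X^{(0)}-X^{(r)}$ is $I-\Sigma_{t_r}$. The same lemma at time $t_r$ shows that
$$\big(X^{(0)}-X^{(r)},\ X^{(r-1)}-X^{(r)}\big)\ \text{ is independent of }\ \big(X^{(r)},a_r\big).\tag{10}$$

By (6), the second moments of $X^{(r)}$ converge to those of its limit. Hence $|X^{(r)}|^2$ is uniformly integrable, and by Cauchy–Schwarz so is $|X^{(0)}||a_r|$. We may therefore pass to the limit in (8) and in the bound $e\ge\beta$. For every unit $\theta\in\mathbb R^k$,
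$$\mathbb E\big[d\,(\theta_{r,j}\cdot X^{(0)})\,a_{r,j}\big]\ge p\sqrt{\mu_{r,j}}-C\sqrt\beta,\qquad\mathbb E\big[d\,(\theta\cdot X^{(0)})^2\big]\ge p+\beta .\tag{11}$$
Also $\mathbb Ed=p$, and Fatou's lemma gives $\mathbb E|a_r|^2\le pk_r$.

**Step 4: the gate is predictable at time $t_r$.** Fix $r\ge1$ and omit it from the subscripts of $a$, $\theta$ and $\mu$. The variables $\xi_j=\theta_j\cdot X^{(r)}/\sqrt{\mu_j}$ form a standard Gaussian vector $\xi\in\mathbb R^{k_r}$. Put
$$J=\sum_j\frac{a_j}{\sqrt{\mu_j}}\,\theta_j\cdot\big(X^{(0)}-X^{(r)}\big).$$
By (10) and $\mu_j\ge4^{-r}$, we have $\mathbb EJ^2\le4^r\,\mathbb E|a|^2\le4^rk_r$.

Divide the first inequality of (11) by $\sqrt{\mu_j}$ and sum over $j$. The left side becomes $\mathbb E[d\,\xi\cdot a]+\mathbb E[dJ]$, so
$$\mathbb E[d\,\xi\cdot a]\ge pk_r-C2^rk_r\sqrt\beta-2^r\sqrt{k_r}.$$
Since $\operatorname{Var}|\xi|^2=2k_r$, we also have $\mathbb E[d|\xi|^2]\le pk_r+\sqrt{2k_r}$. Expand the square and use $1/k_r\le2^{r+2}\beta$ to obtain
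$$\frac{\mathbb E|d\xi-a|^2}{k_r}\le C2^r\big(\sqrt\beta+k_r^{-1/2}\big)\le C2^{3r/2}\sqrt\beta .$$

Define the prediction $\widehat d_r=\mathbf 1\{|a|\ge|\xi|/2\}$, which is a function of $(X^{(r)},a_r)$. If $\widehat d_r\ne d$, then $|d\xi-a|\ge|\xi|/2$. Chebyshev's and Markov's inequalities give
$$\mathbb P(\widehat d_r\ne d)\le\mathbb P\big(|\xi|^2<k_r/2\big)+\frac{8\,\mathbb E|d\xi-a|^2}{k_r}\le C2^{3r/2}\sqrt\beta .\tag{12}$$

**Step 5: a predictable gate retains little excess energy.** Let
$$Q_r=|\Pi X^{(r)}|^2-\mathbb E|\Pi X^{(r)}|^2 .$$
By (9) and the second inequality of (11), $\mathbb E[dQ_0]\ge\beta k/2$.

By (10), the increment $Q_{r-1}-Q_r$ has conditional mean zero given $(X^{(r)},a_r)$. It is thus orthogonal to $\widehat d_r$, and
$$\mathbb E[dQ_0]=\sum_{r=1}^R\mathbb E\big[(d-\widehat d_r)(Q_{r-1}-Q_r)\big]+\mathbb E[dQ_R].\tag{13}$$

Set $q=2+\log(1/\beta)$, so that $q\le2k$. By (9), $Q_r$ is a sum of at most $k$ independent centered $\chi_1^2$ variables with weights in $[0,4^{-r}]$. Bernstein's inequality gives
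$$\|Q_r\|_{L^q}\le C4^{-r}\big(\sqrt{kq}+q\big)\le C4^{-r}\sqrt{kq}.$$
Apply Hölder's inequality and (12), noting that $\beta^{-1/(2q)}\le2$. The $r$th summand in (13) is at most
$$\mathbb P(\widehat d_r\ne d)^{1-1/q}\,\|Q_{r-1}-Q_r\|_{L^q}\le C2^{-r/2}\sqrt{\beta kq}.$$
The last term in (13) is at most $4^{-R}\sqrt{2k}\le C$, which is at most $C\sqrt{\beta kq}$ because $\beta k\ge1$.

Summing over $r$ gives $\beta k/2\le C\sqrt{\beta kq}$. Hence $k\le Cq/\beta\le C\beta^{-1}\log(1/\beta)$. □

## D PROOF OF THEOREM 3.3(b)

### D.1 The algorithm

For a small constant $c_0$ chosen below, set
$$\gamma=\sqrt{2\varepsilon},\qquad k=\lceil c_0\varepsilon^{-1}\log(1/\varepsilon)\rceil,\qquad y_0=y-\gamma,\qquad B_0=(1+\sqrt{y_0})^2 .$$
Let $W_0$ consist of the first $s-\lfloor\gamma n\rfloor$ rows of $W$. Put $K_0=W_0^\top W_0$, and let $\nu_0$ be its limiting spectral law, with moments $m_j$.

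For an independent standard Gaussian $G\in\mathbb R^{n\times k}$, we have $G^\top K_0^jG/n\to m_jI_k$ in probability for each $j$. Moreover $m_{2q+1}/m_{2q}\to B_0$ as $q\to\infty$. Choose $q$, independent of $n$, so that this ratio exceeds $B_0-\gamma^2$. An orthonormal basis $V$ of the range of $K_0^qG$ then satisfies, with high probability,
$$V^\top K_0V\succeq(B_0-\gamma^2)I_k .\tag{14}$$

Query $WV$. Among the rows $w_i$ outside $W_0$, select the $\lfloor\gamma n\rfloor$ with the largest $|V^\top w_i|$, and call the resulting matrix $W_1$. Output the gate formed by the rows of $W_0$ and $W_1$. The algorithm uses $(2q+1)k$ products. The nonzero spectrum of $K_S$ is that of $K_0+W_1^\top W_1$.

### D.2 The selected rows

For rows outside $W_0$, the vectors $\sqrt n\,V^\top w_i$ are i.i.d. $\mathcal N(0,I_k)$. The algorithm keeps a limiting fraction $\delta=\gamma/(\alpha-y_0)$ of them. By rotational symmetry and the law of large numbers,
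$$(W_1V)^\top W_1V\to\gamma(1+\kappa)I_k,$$
where $k(1+\kappa)$ is the mean of $\chi_k^2$ conditional on its upper $\delta$-tail.

As $\varepsilon\to0$, we have $\log(1/\delta)\sim\frac12\log(1/\varepsilon)=O(\log k)$. Cramér's moderate deviation theorem places the upper $\delta$-quantile of $\chi_k^2$ at $k+(2+o(1))\sqrt{k\log(1/\delta)}$. Hence, for small $\varepsilon$,
$$\kappa\ge\sqrt{\varepsilon/c_0}.\tag{15}$$

We next express $W_1$ through an ordinary Gaussian matrix. Draw an independent $\lfloor\gamma n\rfloor\times k$ matrix $Z$ with $\mathcal N(0,1/n)$ entries. Since $Z^\top Z\to\gamma I_k$, there is an orthogonal matrix $O$, depending only on $W_1V$ and $Z$, with $\|OW_1V-\sqrt{1+\kappa}\,Z\|\to0$.

The selection does not involve $W_1(I-VV^\top)$, so this block remains Gaussian. Therefore
$$\widetilde W=ZV^\top+OW_1(I-VV^\top)$$
has i.i.d. $\mathcal N(0,1/n)$ entries and is independent of $(K_0,V)$. With $\Gamma=I+\kappa VV^\top$, we have in probability
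$$\big\|W_1^\top W_1-\Gamma^{1/2}\widetilde W^\top\widetilde W\Gamma^{1/2}\big\|\to0 .\tag{16}$$

### D.3 Counting the outliers

Let $h_a(g)=1/g+a/(1-g)$ on $(0,1)$. It satisfies $h_a''\ge2$ and attains its minimum $(1+\sqrt a)^2$ at $g_a=1/(1+\sqrt a)$. On $(0,g_{y_0})$, the function $h_{y_0}$ inverts the Stieltjes transform $\omega\mapsto\int(\omega-x)^{-1}\mathrm d\nu_0(x)$.

Set $g=g_y-\gamma$, $\lambda=h_y(g)$ and $\omega=h_{y_0}(g)$. Since $0<g_{y_0}-g\le C\gamma$,
$$\lambda\ge B+2\varepsilon,\qquad0<\omega-B_0\le C\gamma^2,\qquad\lambda-\omega=\frac{\gamma}{1-g}\ge\gamma .\tag{17}$$

With high probability $\lambda>\|K_0\|$. Conjugating by $(\lambda-K_0)^{-1/2}$ shows that the number of eigenvalues of $K_0+\Gamma^{1/2}\widetilde W^\top\widetilde W\Gamma^{1/2}$ above $\lambda$ equals the number of eigenvalues of $\widetilde WM\widetilde W^\top$ above $1$, where
$$M=\Gamma^{1/2}(\lambda-K_0)^{-1}\Gamma^{1/2}.$$

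For a unit vector $v$ in the range of $V$, Jensen's inequality and (14) give
$$v^\top Mv\ge\theta_0:=\frac{1+\kappa}{\lambda-B_0+\gamma^2}.$$
Thus $\lambda_k(M)\ge\theta_0$. Since $\Gamma\succeq I$, we also have $\lambda_j(M)\ge\lambda_j((\lambda-K_0)^{-1})$ for every $j$.

Lower the top $k$ eigenvalues of $M$ to $\theta_0$, and lower the others to the corresponding eigenvalues of $(\lambda-K_0)^{-1}$. This can only reduce the count. The non-spike eigenvalues now have limiting law $\nu$, the image of $\nu_0$ under $x\mapsto1/(\lambda-x)$, and they lie within $o(1)$ of its support.

To apply (A4), first evaluate $\Psi$ at $\theta=1/(\lambda-\omega)$, which lies above $\operatorname{supp}\nu$. For $t=1/(\lambda-x)$ we have $t/(\theta-t)=(\lambda-\omega)/(\omega-x)$. Consequently
$$\Psi(\theta)=\frac{\gamma}{\lambda-\omega}+g=1,\qquad\Psi'(\theta)=\gamma+\frac{(\lambda-\omega)^2}{h_{y_0}'(g)}=\gamma\,\frac{h_y'(g)}{h_{y_0}'(g)}>0 .$$
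The last inequality holds because $g<g_y<g_{y_0}$, so both derivatives are negative.

The inequality $\theta_0>\theta$ is equivalent to $\kappa(\lambda-\omega)>\omega-B_0+\gamma^2$. By (17), it holds when $\kappa>(C+1)\gamma$. By (15), this is true once $c_0$ is small enough.

Since $\Psi'$ is increasing above $\operatorname{supp}\nu$, we obtain $\Psi'(\theta_0)>0$ and $\Psi(\theta_0)>1$. By (A4), $\widetilde WM\widetilde W^\top$ has at least $k$ eigenvalues above $1$ with high probability. Equations (16) and (17) then give $\lambda_k(K_S)\ge B+2\varepsilon-o(1)$. Hence $N_S(\varepsilon)\ge k$ with high probability. □
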